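# Limiting state of charge estimation for series battery packs with asymptotically optimal accuracy for a given dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khalil, Postoyan, Raël and Nešić estimate the minimum state of charge (SOC) of $N$ cells in series with two state variables. Their error bound has a residual that grows like $\sqrt N$ and is proportional to the mismatch between the cells' time constants. We keep their setting: first order circuit models with known constant parameters, measured cell voltages, and an open circuit voltage whose slope is bounded away from zero. For every $m$, we design an estimator with $m$ states whose residual is $O(\sqrt m\,\rho^m)$, uniformly in $N$. The number $\rho<1$ depends only on the ratio of the extreme time constants. Voltage noise is allowed. In the worst case over packs, this residual is optimal up to a factor $1+o(1)$ as $m\to\infty$, among all estimators that have a fixed noise gain and whose $m$ states depend continuously on the data. For some open circuit voltage curves, this optimality holds even without noise.

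## I. Introduction

A series pack must stop discharging when its emptiest cell is depleted, and stop charging when its fullest cell is full. One would like to monitor these two limiting SOCs with far fewer state variables than there are cells. Existing approaches to packs include bar-delta filtering [2], detection of the limiting cells from voltage and current [3], and cell-level estimation from pack-level sensors [4]. More recent works address set-membership SOC estimation [5] and cell-by-cell estimation from field data [6].

The closest result is Theorem 1 of Khalil, Postoyan, Raël and Nešić [1]. Their hybrid estimator satisfies, without noise,

$$|\widehat{SOC}-SOC_{\min}|\le\Big(\tfrac{\sqrt N}{a_1}+c_1\Big)|e(0,0)|e^{-bt}+\tfrac{5\varepsilon}{a_1}+\Big(\tfrac{\sqrt N\tau_d}{a_1}+c_4\Big)d\,\|U_{RC}\|.\tag{1}$$

Here $a_1$ is the least slope of the open circuit voltage (OCV), $e(0,0)$ is the initial error, and $U_{RC}$ collects the diffusion voltages. Vector norms are Euclidean. The design parameters are $\tau_d,\ell,\varepsilon$, and $d=\max_i|1/\tau_d-1/\tau_{d,i}|$. The constants satisfy $c_1=\max\{1,2/a_1\}$, $c_4\ge2\tau_d/a_1$ and $b=\frac12\min\{1/\tau_d,\ell a_1\}$. When the time constants $\tau_{d,i}$ differ, no tuning makes the last term arbitrarily small.

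We improve (1) in three ways, for the same model and with the same parameters available to the estimator.

- An estimator with $m$ states has a bound without $\sqrt N$ or $\varepsilon$, and its residual decays exponentially in $m$. It tracks both limiting SOCs under voltage noise (Theorem 1).
- The estimator of [1] itself satisfies a bound that is smaller than (1) term by term (Proposition 2).
- As $m\to\infty$, our worst-case residual is optimal, leading constant included, among estimators with continuous memory and a fixed noise gain (Theorem 2). These estimators may be nonlinear and time-varying, and may use all $N$ voltages.

The approximation tools are classical. The optimal tuning adapts the Micchelli–Pinkus theory of widths for totally positive kernels [7]. The closed-form tuning is the skeleton approximation of $1/(s+\lambda)$ at Zolotarev points, see [8], [9]. Lower bounds for continuous encodings through the Borsuk–Ulam theorem appear in [10], and widths of linear systems are studied in [11].

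A width bound alone does not give Theorem 2, because only one number is to be estimated and the voltages keep supplying information. The main new step is to make any chosen cell limiting before the voltages reveal what the estimator has forgotten. Without noise, this uses a current under which all cells lose observability together; see [12] for the observability of single cells.

The joint estimation of both extremes is announced in [1]. We recall a journal sequel on it by the same authors, which we could not consult, and we claim no novelty for that feature.

Section II collects preliminaries and Section III describes the model. Section IV gives the design and Section V the guarantees and proofs. Section VI evaluates the bounds on an example, and Section VII concludes.

## II. Notation and preliminaries

We write $|x|_\infty$ for the maximum norm, $\|f\|_t:=\sup_{0\le s\le t}|f(s)|_\infty$, and $\|g\|_{L^1}:=\int_0^\infty|g|$. Throughout, $m\ge1$ and $\Lambda:=[\underline\lambda,\overline\lambda]$ with $0<\underline\lambda<\overline\lambda$. For bounded $f$, let

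$$F_f(\lambda):=\lambda\int_0^\infty e^{-\lambda t}f(t)\,dt .$$

Let $H_m$ be the set of right-continuous functions $h:[0,\infty)\to\{-1,1\}$ with at most $m$ switches. If $h$ switches at $0<t_1<\dots<t_l$, then

$$F_h(\lambda)=\sum_{j=0}^l\alpha_je^{-\lambda t_j},\qquad t_0=0,\quad\alpha_0=h(0),\quad\alpha_j=-2h(t_j^-)\ \ (j\ge1).\tag{2}$$

Given $p_1,\dots,p_m>0$, put $B(s):=\prod_k\frac{p_k-s}{p_k+s}$. We use four known facts.

**(F1)** A nontrivial real combination of $k$ distinct real exponentials has at most $k-1$ real zeros, counted with multiplicity.

**(F2)** (Borsuk–Ulam.) A continuous map from the sphere $\mathbb S^m\subset\mathbb R^{m+1}$ to $\mathbb R^m$ takes equal values at two antipodal points. If it is odd, it has a zero.

As in [13], for $x\in\mathbb S^m$ we set $h_x(t):=\operatorname{sign}x_k$ when $\sum_{j<k}x_j^2\le1-e^{-t}<\sum_{j\le k}x_j^2$. Then $h_x\in H_m$, and $x\mapsto h_x$ is odd and continuous into $L^1[0,L]$ for every $L$.

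**(F3)** (Zolotarev; see [14, (3.1) and Corollary 3.2] and [15].) Let $q:=\underline\lambda/\overline\lambda$ and $q':=\sqrt{1-q^2}$, and let $\mathbf K$ be the complete elliptic integral of the first kind. Define

$$\rho:=\exp\Big(-\pi\frac{\mathbf K(q)}{\mathbf K(q')}\Big)\le\exp\Big(-\frac{\pi^2}{2\ln(4/q)}\Big).$$

Every choice of the $p_k$ gives $\max_\Lambda|B|\ge\rho^m$. The Zolotarev points $p_k=\overline\lambda\,\mathrm{dn}\big(\frac{2k-1}{2m}\mathbf K(q'),q'\big)$ are distinct, lie in $\Lambda$, and give $\max_\Lambda|B|\le2\rho^m$.

**(F4)** The impulse response of a stable, strictly proper rational function has $L^1$ norm at most twice the sum of its Hankel singular values [16]. Those of $B$ are at most $1$. Hence the causal filter $\mathcal B$ with transfer function $B$ satisfies $\|\mathcal Bf\|_t\le(2m+1)\|f\|_t$.

## III. Battery pack modeling

### A. Individual cell

Cell $i\in\{1,\dots,N\}$ obeys the model of [1], with a voltage noise $\nu_i$ added:

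$$\dot U_i=\lambda_i(R_iu-U_i),\qquad\dot{SOC}_i=-b_iu,\qquad y_i=V(SOC_i)-U_i-R_{\mathrm{int},i}u+\nu_i.\tag{3}$$

Here $U_i$ is the diffusion voltage and $R_i$ the diffusion resistance. The *rate* is $\lambda_i=1/\tau_{d,i}=1/(R_iC_{d,i})$, and $b_i=1/(3600Q_i)$, where $Q_i$ is the capacity. The current $u$ and the noise are càdlàg. As in [1], the model is considered for all $SOC_i\in\mathbb R$.

**Standing Assumption 1 (SA1).** The parameters are positive, constant and known, with $\lambda_i\in\Lambda$ and $R_i\le\overline R$. □

The corresponding assumption in [1] does not list $\tau_{d,i}$ as known. However, it lists $R_i$, and the estimator of [1] uses $C_{d,i}$. These two determine $\tau_{d,i}$.

**Standing Assumption 2 (SA2).** The OCV $V$ is continuously differentiable on $\mathbb R$, with bounded derivative and $a_1:=\min V'>0$. □

We fix a point $s_*$ with $V'(s_*)=a_1$.

### B. Multi-cell

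All cells carry the same current. We write $U,y,\nu\in\mathbb R^N$ for the stacked signals, and $n$ for the number of distinct rates. The *data* are $(u,y)$.

### C. Limiting cell

The quantities to be estimated are $SOC_{\min}:=\min_iSOC_i$ and $SOC_{\max}:=\max_iSOC_i$. The following notions are needed to discuss optimality.

An *estimator* is any causal map from the data to an estimate $\widehat{SOC}_{\min}$. A *memory* for it is a family of maps $M_T$ of the data on $[0,T)$ such that, for $t\ge T$, the estimate at time $t$ is determined by $T$, the value of $M_T$, and the data on $[T,t]$.

The estimator has *dimension $m$* if each $M_T$ takes values in $\mathbb R^m$ and is continuous for the uniform norm. This covers all forward complete, locally Lipschitz systems $\dot\xi=f(t,\xi,u,y)$ on $\mathbb R^m$, with a fixed initial state and an arbitrary output function of $(t,\xi,u,y)$.

Fix a current bound $I>0$. An estimator has *residual* $r\ge0$ and *noise gain* $\gamma\ge0$ if, for every bounded set of initial SOCs, there is a function $\beta(t)\to0$ such that

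$$|\widehat{SOC}_{\min}(t)-SOC_{\min}(t)|\le\beta(t)+rI+\gamma\|\nu\|_t\tag{4}$$

whenever $U(0)=0$ and $|u|\le I$. It has *noise-free residual* $r$ if (4) holds for $\nu=0$.

## IV. Estimator design

### A. Continuous-time dynamics

All cells share $m$ filters with distinct poles $-p_k$, where $p_k\in\Lambda$:

$$\dot\xi_k=p_k(u-\xi_k),\qquad\widehat U_i:=R_i\sum_{k=1}^mw_k(\lambda_i)\xi_k,\qquad z_i:=y_i+R_{\mathrm{int},i}u+\widehat U_i.\tag{5}$$

The OCV estimates $z_i$ were introduced in [1], with a single filter. We read the limiting SOCs from them directly:

$$\widehat{SOC}_{\min}:=V^{-1}\big(\min_iz_i\big),\qquad\widehat{SOC}_{\max}:=V^{-1}\big(\max_iz_i\big).\tag{6}$$

### B. Poles and weights

The accuracy of (5) is governed by the kernel

$$g_\lambda(t):=\lambda e^{-\lambda t}-\sum_kw_k(\lambda)p_ke^{-p_kt}.$$

We define one constant for the given pack and one for the whole interval:

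$$E_m:=\min_{h\in H_m}\max_iR_i|F_h(\lambda_i)|,\qquad\omega_m:=\min_{h\in H_m}\max_{\lambda\in\Lambda}|F_h(\lambda)|.$$

Clearly $E_m\le\overline R\omega_m$. The next lemma is the form of the construction of [7] that we need. Both lemmas are proved in Section V-B.

**Lemma 1.** Let $\mathcal K\subseteq\Lambda$ be compact with more than $m$ points, and let $R:\mathcal K\to(0,\infty)$ be continuous. There exist $h^*\in H_m$ and $\theta_0<\dots<\theta_m$ in $\mathcal K$ such that the following holds, with $E:=\max_{\mathcal K}R|F_{h^*}|$.

(i) $E>0$ and $R(\theta_j)F_{h^*}(\theta_j)=(-1)^jE$. The function $h^*$ has exactly $m$ switches $t_1,\dots,t_m$, and $F_{h^*}$ has a zero $p_k$ in each $(\theta_{k-1},\theta_k)$.

(ii) Every $h\in H_m$ satisfies $\max_jR(\theta_j)|F_h(\theta_j)|\ge E$.

(iii) With these $p_k$, the equations $g_\lambda(t_1)=\dots=g_\lambda(t_m)=0$ determine the weights, and $\|g_\lambda\|_{L^1}=|F_{h^*}(\lambda)|$ for all $\lambda>0$. □

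**Lemma 2.** We have $\frac12\rho^m\le\omega_m\le2\sqrt{4m+1}\,\rho^m$. For $\mathcal K=\Lambda$ and $R\equiv1$, we also have $\theta_j-\theta_{j-1}\ge c/m^2$, where $c>0$ depends only on $\Lambda$. □

*Optimal tuning.* If $n>m$, apply Lemma 1 to the set of rates, with $R(\lambda):=\max\{R_i:\lambda_i=\lambda\}$, and use its poles and weights. Then $E=E_m$. If $n\le m$, assign one filter to each rate, so that every $g_{\lambda_i}$ vanishes. In that case $E_m=0$ by (F2).

*Closed-form tuning.* Take the Zolotarev points and

$$w_k(\lambda):=\frac{2\lambda}{\lambda+p_k}\prod_{l\ne k}\frac{(p_l-\lambda)(p_l+p_k)}{(p_l+\lambda)(p_l-p_k)}.\tag{7}$$

### C. Switching logic

Instead of (6), one may pass the $z_i$ to the hybrid loop of [1], which filters the voltage of a selected cell $\sigma$. Given $\ell,\varepsilon>0$ and $\mu\in(0,1]$, this loop flows according to

$$\dot{\widehat S}=-b_\sigma u+\ell\big(z_\sigma-V(\widehat S)\big)\qquad\text{while } V(\widehat S)-\varepsilon\le z_i\text{ for all }i\ne\sigma.\tag{8}$$

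It may jump when some $i\ne\sigma$ satisfies $V(\widehat S)-\varepsilon\le z_i\le V(\widehat S)-\mu\varepsilon$. Then $\sigma^+\in\arg\min_{i\ne\sigma}z_i$ and $\widehat S^+=V^{-1}(z_{\sigma^+})$.

## V. Stability guarantees

SA1 and SA2 are in force throughout.

### A. Main results

We begin with the diffusion voltages.

**Proposition 1.** Every solution of (3), (5) satisfies $|U(t)-\widehat U(t)|_\infty\le Ae^{-\underline\lambda t}+D(t)$, with $A$ and $D$ as follows.

(i) For the optimal tuning,
$$D(t)=E_m\|u\|_t,\qquad A=\max_i\Big(|U_i(0)|+R_i\sum_k|w_k(\lambda_i)\xi_k(0)|\Big).$$

(ii) For the closed-form tuning,
$$D(t)=(4m+2)\rho^m\|U\|_t,\qquad A=\max_i\sum_k|w_k(\lambda_i)|\,\Big|\frac{p_k}{\lambda_i}U_i(0)-R_i\xi_k(0)\Big|.\qquad\square$$

**Theorem 1.** Consider (5), (6) with the optimal tuning and $\xi(0)=0$. For every $N$, every initial state of the pack, all càdlàg $u$ and $\nu$, and all $t\ge0$,

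$$|\widehat{SOC}_{\min}(t)-SOC_{\min}(t)|\le\frac1{a_1}\Big(|U(0)|_\infty e^{-\underline\lambda t}+E_m\|u\|_t+|\nu(t)|_\infty\Big),\tag{9}$$

where

$$E_m\le\overline R\,\omega_m\le2\sqrt{4m+1}\;\overline R\,\rho^m,$$

and $E_m=0$ if $m\ge n$. The same bound holds for $|\widehat{SOC}_{\max}-SOC_{\max}|$. For either tuning and any $\xi(0)$, both errors are at most $\big(Ae^{-\underline\lambda t}+D(t)+|\nu(t)|_\infty\big)/a_1$. □

A residual $r$ is therefore reached with $(1+o(1))\ln(1/r)/\ln(1/\rho)$ states as $r\to0$, whatever the size of the pack. The closed-form tuning gives a residual in terms of $U$, as in (1).

The hybrid loop inherits these residuals, with $\varepsilon/a_1$ added.

**Proposition 2.** Let $\nu$ be continuous. Suppose that $\max_i|z_i-V(SOC_i)|\le Ae^{-pt}+D$ on $[0,\bar t]$, for constants $A,D\ge0$ and $p>0$. Define

$$\phi(t):=\max\Big\{|SOC_{\sigma(0,0)}(0)-\widehat S(0,0)|,\frac{2A}{a_1}\Big\}e^{-\min\{p,\ell a_1/2\}t}+\frac D{a_1}.$$

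Every solution of the hybrid loop that starts in the flow set satisfies, for $t\le\bar t$,

$$-\phi(t)\le\widehat S(t,j)-SOC_{\min}(t)\le\phi(t)+\varepsilon/a_1 .$$

In particular, for $\nu=0$, such solutions of the estimator of [1] satisfy

$$|\widehat S-SOC_{\min}|\le c_1|e(0,0)|_\infty e^{-\min\{1/\tau_d,\ell a_1/2\}t}+\frac\varepsilon{a_1}+\frac{\tau_dd}{a_1}\|U\|_t.\tag{10}$$

□

Theorem 1 gives residual at most $\overline R\omega_m/a_1$ and noise gain $1/a_1$ on every pack. We now show that this is asymptotically the best possible. Part of the statement concerns OCVs such that, for some $\chi>0$,

$$V'(s)=a_1e^{\chi(s-s_*)}\quad\text{on a right neighbourhood of }s_*.\tag{11}$$

Such curves are compatible with SA2 for any upper slope bound $a_2>a_1$. An example is $V'(s)=\min\{a_2,a_1e^{\chi\max\{s-s_*,0\}}\}$.

**Theorem 2.** Fix $V$, $\Lambda$, $\overline R$, $I$ and $\gamma<\infty$. There is a sequence $\epsilon_m\to0$ for which the following holds.

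(i) For all $N>m$, there is a pack of $N$ cells on which every estimator of dimension $m$ with residual $r$ and noise gain $\gamma$ satisfies

$$r\ge(1-\epsilon_m)\frac{\overline R\,\omega_m}{a_1}.$$

(ii) If $V$ satisfies (11), the same holds for every estimator of dimension $m$ with noise-free residual $r$.

(iii) On any pack with pairwise distinct capacities, an estimator of dimension $m$ with zero residual and a finite noise gain exists if and only if $m\ge n$. □

Item (ii) concerns the noise-free setting of [1]. Item (iii) shows that, for such estimators, a residual is unavoidable when there are fewer states than distinct time constants.

Theorem 2 follows from an explicit bound for a given pack. Let $\underline b$ and $\overline b$ be the extreme values of the $b_i$, let $W:=\overline b-\underline b$, and let $\delta$ be the least nonzero distance between two $b_i$.

**Proposition 3.** Suppose that $n>m$ and that cells of equal capacity have equal $R_i$ and equal $\lambda_i$. For $\alpha\in(0,E_m)$, put

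$$t_*:=\frac{4\alpha W}{a_1\delta^2},\qquad J:=[s_*,\,s_*+2\overline bIt_*],\qquad\eta:=\frac{\max_JV'}{a_1}-1.$$

Consider an estimator of one of two kinds:

(a) it has dimension $m$, in which case we set $K:=1$;

(b) $N=m+1$, and each $M_T$, continuous or not, takes fewer than $(K+1)^{m+1}$ values, for an integer $K\ge1$.

If the estimator has residual $r$ and noise gain $\gamma$, then

$$r\ge\frac\alpha K\Big(\frac1{a_1(1+\eta)}-\gamma\big(\eta+\overline\lambda t_*\big)\Big).\tag{12}$$

If the formula in (11) holds on $J$ and $\lambda_i=\chi Ib_i$ for all $i$, then any noise-free residual $r$ satisfies (12) with the term in $\gamma$ deleted. □

**Remark 1.** Hybrid estimators may depend discontinuously on the data, so (a) need not cover them. Case (b) covers their implementations with finitely many bits. Take the pack of Theorem 2 with $N=m+1$, and $K=\lceil\rho^{-m}\rceil$. An estimator with noise gain $\gamma$ that stores at most $m(m+1)\log_2(1/\rho)$ bits then has $r\ge(1-o(1))\overline R\rho^{2m}/(2a_1)$. □

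**Remark 2.** Theorem 1 extends to cell-dependent OCVs $V_i$ with $V_i'\ge a_1$. It suffices to use $\min_iV_i^{-1}(z_i)$ and $\max_iV_i^{-1}(z_i)$, and the proof is unchanged. As in [1], what is saved is dynamic state. Evaluating all the $z_i$ takes $O(Nm)$ operations and $Nm$ fixed weights. □

### B. Proofs

#### 1) Proof of Lemma 1

(i) Let $P_x$ be the best approximation of $F_{h_x}$ by polynomials of degree less than $m$, in the norm $\max_{\mathcal K}R|\cdot|$. This approximation is unique and depends continuously on the function, and its error alternates at $m+1$ points of maximal size [17, Ch. 3]. The map $x\mapsto P_x$ is odd, so (F2) gives an $x$ with $P_x=0$. One of $\pm h_x$, which we call $h^*$, has the stated alternation.

By (2) and (F1), $F_{h^*}$ has at most $m$ zeros, so $E>0$. The alternation then gives $m$ zeros $p_k$. By (F1) again, $h^*$ must have $m$ switches.

(ii) Suppose that $h$ violates (ii). We may assume $h(0)=h^*(0)$. Put $\psi:=h^*-h$. Then $F_\psi$ alternates strictly in sign at the $\theta_j$. Hence $\psi\ne0$, and $F_\psi$ has at least $m$ positive zeros.

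We have $\psi h^*\ge0$ and $\psi\cdot(-h)\ge0$, and $\psi$ vanishes before the earliest switch of either function. Take whichever of $h^*$ and $-h$ switches first, and reverse its sign on its first interval. This gives $\tilde h$ with $l\le m-1$ switches and $\psi\tilde h\ge0$.

Choose $l+1$ positive zeros $\lambda$ of $F_\psi$. Let $G$ be a nontrivial combination of the corresponding $e^{-\lambda t}$ that vanishes at the switches of $\tilde h$. By (F1), these are the only zeros of $G$, and they are simple. So $G\tilde h$ has constant sign, and $\int_0^\infty G\psi\ne0$. But the choice of the exponents gives $\int_0^\infty G\psi=0$, a contradiction.

(iii) The matrix $(p_ke^{-p_kt_j})$ is invertible by (F1). If $\lambda$ is one of the $p_k$, then $g_\lambda=0$ and $F_{h^*}(\lambda)=0$. Otherwise, (F1) shows that the $t_j$ are the only zeros of $g_\lambda$ and are simple. Thus $g_\lambda h^*$ has constant sign, and

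$$\|g_\lambda\|_{L^1}=\Big|\int_0^\infty g_\lambda h^*\Big|=\Big|F_{h^*}(\lambda)-\sum_kw_k(\lambda)F_{h^*}(p_k)\Big|=|F_{h^*}(\lambda)|.\qquad\blacksquare$$

#### 2) Proof of Lemma 2

*Upper bound.* Take the Zolotarev points. By (F2), some $h\in H_m$ has $F_h(p_k)=0$ for all $k$. Then $F_h/B$ is analytic and bounded on $\operatorname{Re}s\ge0$, and $|B|=1$ on the imaginary axis. The Poisson formula, Jensen's inequality and (2) give

$$\Big|\frac{F_h}{B}(\lambda)\Big|^2\le\frac1\pi\int_{\mathbb R}|F_h(\mathrm i\zeta)|^2\frac{\lambda\,d\zeta}{\lambda^2+\zeta^2}=\sum_j\alpha_j^2+2\sum_{k\ge1}\alpha_k\sum_{j<k}\alpha_je^{-\lambda(t_k-t_j)}.$$

The inner sum equals $h(t_k^-)-\lambda\int_0^{t_k}e^{-\lambda(t_k-t)}h(t)\,dt$, so it has the sign of $h(t_k^-)$. Since $\alpha_k=-2h(t_k^-)$, the double sum is nonpositive. Therefore $|F_h(\lambda)|\le\sqrt{4m+1}\,|B(\lambda)|$, and (F3) gives the bound.

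*Lower bound.* Apply Lemma 1 with $\mathcal K=\Lambda$ and $R\equiv1$, so that $E=\omega_m$. Form $B$ with the resulting $p_k$. Fix $\lambda\in\Lambda\setminus\{p_1,\dots,p_m\}$, and let $\tilde g$ be the Laplace transform of $g_\lambda$. The rational function

$$\tilde g(s)\,B(-s)\,\frac{\lambda+s}{\lambda-s}$$

has no pole in $\operatorname{Re}s\le0$ and vanishes at infinity. On the imaginary axis its modulus is at most $\|g_\lambda\|_{L^1}\le\omega_m$. Its value at $-\lambda$ is $B(\lambda)/2$. The maximum principle gives $\max_\Lambda|B|\le2\omega_m$, and (F3) gives $\omega_m\ge\rho^m/2$.

*Spacing.* Write $\Lambda=[\lambda_c-\lambda_r,\lambda_c+\lambda_r]$, and define $\zeta_0>0$ by $\lambda_r\cosh\zeta_0=\lambda_c$. The function $F_{h^*}(\lambda_c+\lambda_r\cos z)$ is bounded by $\omega_m$ for real $z$. By (2), it is bounded by $2m+1$ for $|\operatorname{Im}z|\le\zeta_0$. By the three lines theorem, for $|\operatorname{Im}z|\le\zeta_0/m$ it is bounded by

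$$\omega_m\Big(\frac{2m+1}{\omega_m}\Big)^{1/m}\le\frac{6\,\omega_m}{\rho}.$$

The image of this strip is a filled ellipse with foci $\underline\lambda$ and $\overline\lambda$. It contains the disc of radius $\lambda_r(\cosh(\zeta_0/m)-1)\ge\lambda_r\zeta_0^2/(2m^2)$ about each point of $\Lambda$. Cauchy's estimate gives $|F_{h^*}'|\le Cm^2\omega_m$ on $\Lambda$, with $C$ depending only on $\Lambda$. Since $F_{h^*}$ changes by $2\omega_m$ between consecutive $\theta_j$, the claim follows. ∎

#### 3) Proof of Proposition 1

Variation of constants gives

$$U_i(t)-\widehat U_i(t)=U_i(0)e^{-\lambda_it}-R_i\sum_kw_k(\lambda_i)\xi_k(0)e^{-p_kt}+R_i\int_0^tg_{\lambda_i}(t-s)u(s)\,ds.$$

For the optimal tuning, $R_i\|g_{\lambda_i}\|_{L^1}\le E_m$ by Lemma 1(iii), or trivially if $n\le m$. This proves (i).

For the weights (7), we have

$$\sum_kw_k(\lambda)\frac{p_k}{s+p_k}=\frac\lambda{s+\lambda}\big(1-B(\lambda)B(s)\big).$$

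Indeed, if $\lambda$ is not one of the $p_k$, then $B(\lambda)B(-\lambda)=1$, so the right side has no pole at $-\lambda$. Both sides vanish at infinity and have the same residues at the $-p_k$. The remaining values of $\lambda$ follow by continuity.

Substitute $R_iu=U_i+\dot U_i/\lambda_i$ in (5) and take Laplace transforms. By causality we may set $u=0$ after time $t$, so the transforms exist. We obtain

$$U_i(t)-\widehat U_i(t)=B(\lambda_i)(\mathcal BU_i)(t)+\sum_kw_k(\lambda_i)\Big(\frac{p_k}{\lambda_i}U_i(0)-R_i\xi_k(0)\Big)e^{-p_kt}.$$

Now (F3) and (F4) give (ii). ∎

#### 4) Proof of Theorem 1

By (3) and (5), $z_i-V(SOC_i)=\widehat U_i-U_i+\nu_i$. The function $V^{-1}$ is increasing and $1/a_1$-Lipschitz. The minimum and the maximum are $1$-Lipschitz for $|\cdot|_\infty$. Hence both errors are at most $(|U-\widehat U|_\infty+|\nu|_\infty)/a_1$. Proposition 1 and Lemma 2 complete the proof. ∎

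#### 5) Proof of Proposition 2

Let $e_S:=SOC_\sigma-\widehat S$. On flows, SA2 gives, almost everywhere,

$$\tfrac d{dt}|e_S|\le-\ell a_1|e_S|+\ell(Ae^{-pt}+D).$$

The function $\phi$ satisfies the reverse differential inequality. After a jump,

$$|e_S^+|\le|z_{\sigma^+}-V(SOC_{\sigma^+})|/a_1\le\phi(t).$$

By comparison and induction on the number of jumps, $|e_S|\le\phi$ throughout. Since $SOC_\sigma\ge SOC_{\min}$, the lower bound follows.

For the upper bound, first consider a point of the flow set, and let $i$ be a cell of minimum SOC. If $i=\sigma$, use $|e_S|\le\phi$. Otherwise (8) gives $V(\widehat S)-V(SOC_i)\le\varepsilon+Ae^{-pt}+D$, and so $\widehat S-SOC_{\min}\le\phi+\varepsilon/a_1$. The $z_i$ are continuous, so this covers the initial point and every point reached by flowing. Jumps decrease $\widehat S$, so they preserve the bound.

In [1], $\widehat U_i=\overline U/C_{d,i}$ with $\dot{\overline U}=-\overline U/\tau_d+u$. Therefore

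$$\tfrac d{dt}(U_i-\widehat U_i)=-\tfrac1{\tau_d}(U_i-\widehat U_i)+\big(\tfrac1{\tau_d}-\lambda_i\big)U_i .$$

The hypothesis then holds with $A=|U(0)-\widehat U(0)|_\infty$, $p=1/\tau_d$ and $D=\tau_dd\|U\|_{\bar t}$. Taking $\bar t=t$ gives (10). ∎

#### 6) Proof of Proposition 3

We construct two runs that the estimator cannot distinguish and whose minimum SOCs differ.

A *profile* is a continuous, compactly supported function $f:[0,\infty)\to[-1,1]$. For bounded $f$, put $v(f):=(R_iF_f(\lambda_i))_i\in\mathbb R^N$. By definition, $|v(h)|_\infty\ge E_m$ for all $h\in H_m$.

*Step 1: a family of profiles with $|v(f)|_\infty\le\alpha$.*

*Case (a).* Truncate $h_x$ to a long interval, extend it by zero, and take its moving average over a short backward window. This gives profiles $\tilde f_x$, supported in a common interval $[0,L]$, that are odd in $x$ and continuous in $x$ for the uniform norm.

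As the interval grows and the window shrinks, $v(\tilde f_x)\to v(h_x)$ uniformly in $x$. We may therefore assume $|v(\tilde f_x)|_\infty\ge\alpha$ for all $x$. Our family is $f_x:=\alpha\tilde f_x/|v(\tilde f_x)|_\infty$, for $x\in\mathbb S^m$.

*Case (b).* The $m+1$ rates are distinct. The set $\mathcal R:=\{v(f):f\text{ a profile}\}$ is convex and symmetric, and it spans $\mathbb R^{m+1}$ by (F1). So $0$ is an interior point. Its closure is the compact image of the unit ball of $L^\infty$.

A boundary point of the closure maximizes a nonzero linear form $\int_0^\infty f(t)\sum_ic_iR_i\lambda_ie^{-\lambda_it}dt$ over that ball. It thus equals $v(h)$, where $h$ is the sign of the exponential sum, and $h\in H_m$ by (F1). Hence the cube $(-E_m,E_m)^{m+1}$ contains no boundary point. It lies in the interior of the closure, and so in $\mathcal R$ by convexity.

Choose one profile for each of the $(K+1)^{m+1}$ points of the grid of step $2\alpha/K$ in $[-\alpha,\alpha]^{m+1}$. Let $[0,L]$ contain all their supports.

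*Step 2: two runs with the same memory.* Put

$$\kappa:=\frac{2\alpha I}{a_1\delta^2},\qquad\bar s_i:=s_*+\frac{\alpha I}{a_1}+\overline bIt_*+\kappa(b_i-\underline b)^2.$$

Let $T\ge L$. To each $f$ in the family, associate the run on $[0,T)$ with $U(0)=0$, $\nu=0$ and $u(t)=If(T-t)$. Then $U(T)=Iv(f)$. Choose the initial SOCs so that $S_i:=SOC_i(T)$ satisfies

$$V(S_i)=V(\bar s_i)+Iv_i(f).\tag{13}$$

In particular, $|S_i-\bar s_i|\le\alpha I/a_1$. The initial SOCs lie in a bounded set that is independent of $T$ and $f$.

In case (a), the data depend continuously on $x$, so (F2) gives two profiles $f_x$ and $f_{-x}=-f_x$ with the same value of $M_T$. In case (b), two profiles share a value of $M_T$ by the pigeonhole principle. In either case we have profiles $f,f'$ with equal memory, and an index $j$, such that

$$\Delta:=|v(f)-v(f')|_\infty=|v_j(f)-v_j(f')|\ge2\alpha/K.$$

We write $S_i'$ for the values in (13) associated with $f'$.

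*Step 3: making cell $j$ limiting.* Continue both runs with $u=I$ until time $T+\tau$, where

$$\tau:=2\kappa(b_j-\underline b)/I\le t_*.$$

Since $\delta\le W\le\overline b$, we have $2\alpha I/a_1+\kappa W^2\le\overline bIt_*$. Hence all SOCs lie in $J$ during $[T,T+\tau]$. Direct expansion gives

$$(\bar s_i-b_iI\tau)-(\bar s_j-b_jI\tau)=\kappa(b_i-b_j)^2.$$

If $b_i\ne b_j$, the right side is at least $\kappa\delta^2=2\alpha I/a_1$, which covers the deviations of $S_i$ and $S_j$ from $\bar s_i$ and $\bar s_j$. If $b_i=b_j$, the two cells have the same SOC.

So cell $j$ has the minimum SOC at time $T+\tau$ in both runs. By (13), the two minima differ by

$$|S_j-S_j'|\ge\frac{I\Delta}{a_1(1+\eta)}.\tag{14}$$

*Step 4: making the data equal.* By (13), $U_i(T)-U_i'(T)=V(S_i)-V(S_i')$, where $U_i'$ refers to the second run. For $0\le t\le\tau$, the noise-free voltages of cell $i$ at time $T+t$ therefore differ by

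$$Y_i(t)=\int_{S_i'}^{S_i}\Big(V'(s-b_iIt)-e^{-\lambda_it}V'(s)\Big)ds.\tag{15}$$

The integrand has modulus at most $(\eta+\overline\lambda t_*)V'(s)$. Thus $|Y_i(t)|\le I\Delta(\eta+\overline\lambda t_*)$.

From time $T$ on, add the noise $-Y/2$ to the first run and $Y/2$ to the second. The two runs now have the same memory at $T$ and the same data on $[T,T+\tau]$. They give the same estimate at $T+\tau$. Applying (4) to both runs and using (14), we obtain

$$\frac{I\Delta}{a_1(1+\eta)}\le2\beta(T+\tau)+2rI+\gamma I\Delta\big(\eta+\overline\lambda t_*\big).$$

If the bracket in (12) is negative, there is nothing to prove. Otherwise, use $\Delta\ge2\alpha/K$ and let $T\to\infty$. This gives (12).

Finally, suppose that the formula in (11) holds on $J$ and that $\lambda_i=\chi Ib_i$. Then $V'(s-b_iIt)=e^{-\lambda_it}V'(s)$ in (15), so $Y\equiv0$. No noise is needed, and the term in $\gamma$ disappears. ∎

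#### 7) Proof of Theorem 2

Take the points $\theta_0,\dots,\theta_m$ of Lemma 1 for $\mathcal K=\Lambda$ and $R\equiv1$. Form $m+1$ cells with these rates, with $R_i=\overline R$ and $b_i=\lambda_i/(\chi I)$. Here $\chi$ is the constant in (11) when (11) holds, and any fixed positive number otherwise. Add copies of these cells to reach $N$ cells.

By Lemma 1(i) and (ii), this pack has $E_m=\overline R\omega_m$. Apply Proposition 3 with $\alpha=\frac m{m+1}E_m$. The numbers $W$ and $\overline b$ are at most $\overline\lambda/(\chi I)$, and Lemma 2 gives $\delta\ge c/(\chi Im^2)$. Hence

$$t_*=O(m^4\omega_m)=O(m^{9/2}\rho^m)\to0,$$

uniformly in $N$. The interval $J$ shrinks to $\{s_*\}$, so $\eta\to0$. Now (12) gives (i).

Under (11), the exponential formula holds on $J$ for all large $m$, and the last assertion of Proposition 3 gives (ii). For the finitely many remaining $m$, take $\epsilon_m=1$.

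For (iii), Theorem 1 gives existence when $m\ge n$. If $m<n$, then $E_m>0$ by Lemma 1. As $\alpha\to0$, the bracket in (12) tends to $1/a_1$ for any finite noise gain. A small $\alpha$ therefore gives $r>0$. ∎

## VI. Numerical illustration

We evaluate the proved bounds; no simulation is reported. The example in [1] has $N=200$, $a_1=2.3$ mV/%, a nominal time constant of $12$ s and a nominal diffusion resistance of $0.5$ mΩ. We allow deviations of $30\%$, so that $\tau_{d,i}\in[8.4,15.6]$ s and $\overline R=0.65$ mΩ. Then $\rho\approx0.0768$.

If both extreme time constants occur, then $\tau_dd\ge0.3$ for every $\tau_d$. The coefficient of $\|U_{RC}\|/a_1$ in (1) is then at least $0.3(\sqrt{200}+2)\approx4.84$. With the best $\tau_d$, (10) lowers it to $0.3$ and replaces the Euclidean norm by the maximum norm. Theorem 1 gives the following upper bounds.

| Number of states $m$ | 1 | 2 | 3 | 4 |
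|---|---|---|---|---|
| Coefficient of $\Vert U\Vert_t/a_1$, closed-form tuning | 0.47 | 0.059 | 0.0064 | 0.00063 |
| Residual SOC error for currents up to 100 A, optimal tuning | 9.8% | 1.0% | 0.093% | 0.0081% |

With two states, the dimension used in [1], the coefficient is more than 80 times smaller than in (1). The table holds for every $N$.

## VII. Conclusion

For series packs of first order circuit models with known constant parameters, $m$ shared filters estimate both limiting SOCs with a residual of at most $\overline R\omega_m/a_1=O(\sqrt m\,\rho^m)$, independently of the number of cells. In the worst case over packs, this value is asymptotically optimal among estimators of dimension $m$ with continuous memory and a fixed noise gain. For OCVs satisfying (11), no condition on noise is needed.

The lower bounds use the model on the whole real line, as (1) does, and they cover discontinuous memories only when these take finitely many values. The exact optimum for small $m$ and the case of time-varying parameters are not settled here.

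## References

[1] M. Khalil, R. Postoyan, S. Raël, D. Nešić, "Hybrid low-dimensional limiting state of charge estimator for multi-cell lithium-ion batteries," arXiv:2403.16555, 2024.

[2] G. L. Plett, "Efficient battery pack state estimation using bar-delta filtering," EVS24, 2009.

[3] K. S. R. Mawonou et al., "Li-ion battery pack SoC estimation for electric vehicles," IECON, 2018.

[4] D. Zhang, L. D. Couto, R. Drummond, S. Sripad, V. Viswanathan, "Cell-level state of charge estimation for battery packs under minimal sensing," arXiv:2109.08332, 2021.

[5] S. Tang, Y. Xu, D. Li, "Guaranteed state-of-charge estimation for lithium-ion batteries via set-membership observer," arXiv:2608.16137, 2026.

[6] M. Cornejo, J. Meyer-Schwickerath, J. V. Sandalinas, A. Jossen, "Estimating the health and state of charge of each cell in a second-life battery system from field data," arXiv:2609.04487, 2026.

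[7] C. A. Micchelli, A. Pinkus, "On $n$-widths in $L^\infty$," *Trans. Amer. Math. Soc.* 234, 139–174, 1977.

[8] I. V. Oseledets, "Lower bounds for separable approximations of the Hilbert kernel," *Sb. Math.* 198, 2007.

[9] S. Massei, L. Robol, "Rational Krylov for Stieltjes matrix functions: convergence and pole selection," arXiv:1908.02032, 2019.

[10] R. A. DeVore, R. Howard, C. A. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.* 63, 1989.

[11] B. Unger, S. Gugercin, "Kolmogorov $n$-widths for linear dynamical systems," arXiv:1806.09880, 2018.

[12] S. Zhao, S. R. Duncan, D. A. Howey, "Observability analysis and state estimation of lithium-ion batteries in the presence of sensor biases," arXiv:1510.06553, 2015.

[13] A. Pinkus, "A simple proof of the Hobby–Rice theorem," *Proc. Amer. Math. Soc.* 60, 1976.

[14] B. Beckermann, A. Townsend, "On the singular values of matrices with displacement structure," *SIAM J. Matrix Anal. Appl.* 38, 2017; arXiv:1609.09494.

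[15] E. Wachspress, *The ADI Model Problem*, Springer, 2013.

[16] K. Glover, R. F. Curtain, J. R. Partington, "Realisation and approximation of linear infinite-dimensional systems with error bounds," *SIAM J. Control Optim.* 26, 1988.

[17] E. W. Cheney, *Introduction to Approximation Theory*, McGraw-Hill, 1966.
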